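# How Much Is a Second Surrogate Set Worth? Sharp Limits on Learning Small Long-Term Effects

Claude

*Autonomous unpublished manuscript*

**Problem definition.** Program effects often fade, so the long-term effect τ that a policymaker must learn is small. A causal graph usually offers several valid surrogate sets, any one of which, suitably adjusted, identifies τ. We ask what the others are worth.

**Methodology/results.** We give sharp best-case answers for discrete two-sample models. If the graph has at most k pairwise disjoint valid surrogate sets, and has k of them, then certifying a positive effect takes order τ^{−2/(k+1)} units under a positivity condition. A long-run experiment takes order τ^{−2}. Asymptotic variance obeys a different law. With one set it cannot fall below order τ. With two successive sets its minimum is asymptotic to λ^{−2}τ² log²(1/τ) per unit, where λ = 0.6627… is the Laplace limit. Any fixed number of further sets changes only the constant.

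**Managerial implications.** Successive survey waves should be chained, and merging them into one index can waste most of their value. Once they are chained, a power calculation based on asymptotic variance can understate the required sample exponentially.

*Key words:* surrogates; long-term effects; causal graphs; efficiency bounds; sample size

## 1. Introduction

Decisions about a development program often turn on whether a small part of its initial effect survives. Uganda's Youth Opportunities Program illustrates the difficulty. Participants were surveyed after two, four and nine years, and large earnings gains in year four had mostly disappeared by year nine (Blattman et al. 2020). Even an evaluator who waits for the outcome needs order τ^{−2} participants to distinguish an effect τ from zero.

Anderer, Kaynar and Mitrofanov (henceforth AKM) study this program with a causal graph learned from a short experiment and a long observational sample. They select a valid surrogate set from the graph and insert it into an identification formula. They note that several sets can be valid, and their formula accepts any of them.

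For identification, the extra sets are redundant. For inference they are useful, because they split a small effect into links that are individually large. This leads to our research question: how much can one valid set reduce the cost of learning a small effect, and how much more can a second?

### 1.1. Contributions

- *A root law for sample size.* The maximum number k of disjoint valid surrogate sets determines the best-case sample size, τ^{−2/(k+1)}, on every graph (Theorem 1).
- *The exact value of one set and of two.* We find the least variance of AKM's estimator over all possible surrogates (Theorem 2). For two successive sets we find the least variance of any regular estimator, including its leading constant (Theorem 3).
- *Diminishing returns after two sets.* A nonasymptotic bound shows that k successive sets cannot reduce the variance below order τ² log²(1/τ)/k. It is tight up to an absolute constant (Theorem 4).

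**Table 1. Best-case cost of learning a small effect**

| Surrogate sets | Order of sample size | Asymptotic variance |
|---|---|---|
| None (long-run experiment) | τ^{−2} | 1 − τ² |
| One | τ^{−1} | τ − τ² |
| Two | τ^{−2/3} | (1.138… + o(1)) τ² log²(1/τ) |
| Fixed k ≥ 2 | τ^{−2/(k+1)} | order τ² log²(1/τ)/k |

*Notes.* The samples have equal size and the outcome is binary with mean 1/2. The last three variances refer to the pooled estimator of Section 5.

Section 2 reviews related work and Section 3 sets up the problem. Section 4 treats sample size, and Sections 5 and 6 treat variance. Section 7 concludes.

## 2. Literature Review

We draw on three streams of work.

*Efficiency of surrogate estimators.* Building on Prentice (1989), Athey et al. (2025) develop the surrogate index and quantify its precision gains. Chen and Ritzwoller (2023) and Kallus and Mao (2025) derive further efficiency bounds, and Liu et al. (2026) select adaptively among surrogate sets of uncertain validity. These bounds are evaluated at a given distribution. We minimize over all distributions with a given effect.

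*Precision gains from mediators.* The idea that a mediator can improve precision goes back to Cox (1960). Kenny and Judd (2014) show that testing the links of a linear mediation model can be far more powerful than testing the total effect. Closest to our question, Gupta et al. (2021) compute the ideal noise level of one Gaussian mediator. A variance of order τ is implicit in their formula. Our lower bounds need no linearity, and for two sets the nonlinear optimum is of a smaller order than the linear one. Henckel et al. (2022) and Rotnitzky and Smucler (2020) address the different problem of choosing efficient adjustment sets.

*Estimation in Markov models.* Kallus and Uehara (2020) derive the efficiency bound for policy evaluation in Markov decision processes. Cheikhi and Russo (2023) characterize the advantage of chaining estimated transitions over direct estimation. The pooled estimator and information bound in our Proposition 1 are instances of this known theory. To our knowledge, how small that bound can be at a given effect size has not been determined.

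## 3. Problem Setup

We use AKM's discrete setting with one outcome and no baseline covariates. The treatment W and the outcome Y take values in {0,1}. Each short-term variable in **S** has finitely many states, and at least two.

**Assumption 1 (Surrogacy Graph).** *The law P factorizes according to a known directed acyclic graph 𝒢 on {W} ∪ **S** ∪ {Y}. The treatment has no parents and the outcome has no children. There is a directed path from W to Y, but no edge between them.*

**Assumption 2 (Balanced Samples).** *W is a fair coin, and all units are drawn independently from P. The experimental sample has nN units and records (W, **S**). The observational sample has mN units and records (**S**, Y).*

The long-term effect is τ = E[Y | W=1] − E[Y | W=0], which we take to be positive. Write μ = E[Y], ν = 2 min(μ, 1−μ) and Λ = log(1/τ).

Following AKM, a *valid surrogate set* is a subset of **S** that meets every directed path from W to Y and contains only vertices of such paths. The *depth* of 𝒢 is the largest number of pairwise disjoint valid surrogate sets.

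**Lemma 1.** *The depth is one less than the length of a shortest directed path from W to Y. It is the same in all Markov equivalent graphs satisfying Assumption 1.*

The depth can therefore be read from the output of AKM's learning algorithm. All proofs are in the Appendix.

## 4. How Many Units Certify a Lasting Effect?

Take n = m = 1 in this section.

**Definition 1 (Certification).** A test *certifies* P if it rejects with probability at least 0.9 under P, and with probability at most 0.1 under every law on the same graph and state spaces whose effect is nonpositive.

The test may use every restriction that the graph imposes.

**Theorem 1 (Root Law).** *Let 𝒢 have depth k.*

*(i) If every entry of every conditional probability table of P is at least η > 0, certification requires*

$$N\ge \frac{\eta^2}{8(k+1)}\,\tau^{-2/(k+1)}.$$

*(ii) If 𝒢 is a directed path and every state of every variable has marginal probability at least η > 0, certification requires*

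$$N\ge \frac{\eta^3}{64(k+1)}\,\tau^{-2/(k+1)}.$$

*(iii) Let M be the largest number of states. For every small τ, some law with effect τ and all table entries at least 1/(2M) is certified whenever N ≥ Cτ^{−2/(k+1)}. The constant C and the test depend only on the graph and the state spaces.*

The lower bounds apply to each individual law, so no favorable choice of nonlinearities improves the exponent. Part (ii) permits zero transition probabilities and any number of states. We use it in Section 6.

## 5. Estimation with One or More Sets

AKM augment a valid surrogate set with adjustment variables to obtain a set C such that W ⫫ Y | C. We call such a set *screening*. The plug-in version of their formula is

$$\hat\tau(C)=\sum_c\{\hat P_E(c\mid W=1)-\hat P_E(c\mid W=0)\}\,\hat{\mathbb E}_O[Y\mid C=c],$$

where E and O denote the two samples. We write V(τ̂) for the variance of the limit law of √N(τ̂ − τ), with P fixed and N → ∞.

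### 5.1. Chaining Successive Sets

**Definition 2 (Chain).** Sets C₁, …, C_k ⊆ **S** form a *chain of length k* if C₀ = W, C₁, …, C_k, C_{k+1} = Y is a Markov chain.

A chain of length one is a screening set. Survey waves form a chain when each depends on the past only through the preceding wave, and Y only through the last. Put T = 2W − 1 and U = 2(Y − μ), so that τ = E[TU]. Define

$$r_j=\mathbb E[T\mid C_j],\quad h_j=\mathbb E[U\mid C_j],\quad v_j=\mathbb E[r_j^2(h_{j+1}-h_j)^2],\quad v=\sum_{j=0}^k v_j .$$

In particular, r₀ = T, h₀ = τT and h_{k+1} = U.

The *pooled estimator* multiplies the empirical transition matrices along the chain. It estimates the first from the experiment, the last from the observational sample, and the others from both. The *signed estimator* needs only AKM's formula:

$$\hat\tau_\pm=\sum_{j=1}^k\hat\tau(C_j)-\sum_{j=1}^{k-1}\hat\tau(C_j\cup C_{j+1}).$$

For k = 1, both equal τ̂(C₁).

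**Proposition 1.** *For a chain of length k:*

*(i) The variances are*

$$V(\hat\tau_{\rm pool})=\frac{v_0}{n}+\sum_{0<j<k}\frac{v_j}{n+m}+\frac{v_k}{m},\qquad V(\hat\tau_\pm)=\frac{v_0}{n}+\sum_{j=1}^k\frac{v_j}{m}.$$

*(ii) If m ≥ n, then V(τ̂_±) ≤ V(τ̂(C)) for every nonempty union C of sets in the chain.*

*(iii) Every estimator that is regular in the model of all such chains has variance at least v/(n+m), even if both samples record the whole chain.*

Table 2 evaluates these formulas on a small example. Merging the waves gives more than nine times the variance of combining them with signs.

**Table 2. Three binary symmetric waves, with correlation 1/2 at each link and n = m = 1**

| Long-run experiment | All waves merged | First or last wave | Middle wave | Signed | Pooled |
|---|---|---|---|---|---|
| 0.996 | 0.434 | 0.258 | 0.117 | 0.047 | 0.035 |

### 5.2. What Is One Set Worth?

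Let κ = m/n. Put c(κ) = 1 for κ ≤ 2, and c(κ) = 2√(κ−1)/κ for κ > 2.

**Theorem 2 (One Set).** *For every law and every screening set C,*

$$V(\hat\tau(C))\ge\frac{c(\kappa)\,\nu\tau-\tau^2}{n}\qquad\text{and}\qquad v\ge\nu\tau-\tau^2 .$$

*For μ = 1/2 and every κ, the first bound is attained for all small τ.*

Thus no single index has variance of smaller order than τ, whatever variables it contains. By Proposition 1(iii), the same holds for every regular estimator that relies only on the screening property.

## 6. The Value of a Second Set

### 6.1. The Linear Benchmark

The next result also allows continuous variables. Its hypothesis holds in AKM's linear structural model with independent Gaussian errors.

**Proposition 2.** *Suppose Var(h_{j+1} | C_j) is constant for each j, and let σ² = E[U²]. Then*

$$v\ge(k+1)\,\tau^2\{(\sigma/\tau)^{2/(k+1)}-1\}.$$

*Equality holds for a binary symmetric chain with equal links.*

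Here the best value of v/τ² has the same order as the sample size in Theorem 1. This suggests that two sets can reduce the variance to order τ^{4/3} and no further. Without constant conditional variances, that is false.

### 6.2. What Are Two Sets Worth?

Let λ = max_{u>0} u/cosh u = 0.6627…, the constant known from Kepler's equation as the Laplace limit (Finch 2003).

**Theorem 3 (Two Sets).** *Let τ → 0.*

*(i) For fixed μ ∈ (0,1), uniformly over chains of length two with effect τ,*

$$v\ge(\lambda^{-2}-o(1))\,\tau^2\Lambda^2 .$$

*(ii) There are laws on W → S₁ → S₂ → Y with μ = 1/2 and effect τ for which*

$$v_1\le(\lambda^{-2}+o(1))\,\tau^2\Lambda^2,\qquad v_0+v_2=O(\tau^2\Lambda^{1/2}).$$

*In these laws, every state has probability at least a constant times 1/Λ.*

*Hence, for μ = 1/2, the infimum of V over chains of length two and regular estimators is*

$$(1+o(1))\,\frac{\tau^2\log^2(1/\tau)}{\lambda^2(n+m)}.$$

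The optimal law is a ladder. Down its rungs, r₁ shrinks geometrically from 1 while h₂ grows geometrically to 1, so their product stays of order τΛ. Adjacent rungs have opposite signs, which makes h₁ and r₂ vanish except at the ends. To first order, only the transition between the two sets is costly to estimate, and both samples observe it.

Applying Theorem 1(ii) to these laws gives a warning.

**Corollary 1.** *Let n = m = 1. For the laws of Theorem 3(ii), the pooled estimator has V/τ² = O(Λ²), yet every test needs at least a constant times τ^{−2/3}/Λ³ units to certify the effect.*

A conventional power calculation recommends a fixed multiple of V/τ² units. It can therefore return a polylogarithmic sample size when a polynomial one is necessary.

### 6.3. Do Further Sets Help?

**Theorem 4 (Many Sets).** *Every chain of length k satisfies*

$$v\ge\frac{\tau^2\Lambda^2}{2(k+1)} .$$

*Conversely, for each fixed k ≥ 2 there are chains with μ = 1/2 for which, as τ → 0,*

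$$v\le(1+o(1))\,\frac{\tau^2\Lambda^2}{\lambda^2\lfloor k/2\rfloor}.$$

The second set is thus the last that changes the order of the best possible variance, although every further set lowers the exponent in Theorem 1.

## 7. Discussion and Conclusions

Valid surrogate sets that are interchangeable for identification are complements for inference. Their number fixes the best-case sample size, and the first two fix the order of the best-case variance. An evaluator with successive screening waves can obtain the gain from chaining by adding and subtracting ordinary surrogate estimates.

The results have limits. The upper bounds describe favorable laws, so a particular program may gain much less. We take the graph as known and do not count the cost of learning it. The state spaces must also be known. On a path, a route through unlisted states, taken with probability τ, could cancel the effect, and excluding it would require order 1/τ units. Finally, we have not determined the exact constant in Theorem 4 for k ≥ 3.

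## References

Anderer, A., N. Kaynar, D. Mitrofanov. Redesigning policies for lasting impact with causal graphs: Evidence from Uganda's Youth Opportunities Program. Working paper.

Athey, S., R. Chetty, G. W. Imbens, H. Kang. 2025. The surrogate index: Combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. *Review of Economic Studies*, rdaf087.

Blattman, C., N. Fiala, S. Martinez. 2020. The long-term impacts of grants on poverty. *American Economic Review: Insights* **2**(3).

Cheikhi, D., D. Russo. 2023. On the statistical benefits of temporal difference learning. *ICML*.

Chen, J., D. M. Ritzwoller. 2023. Semiparametric estimation of long-term treatment effects. *Journal of Econometrics* **237**(2).

Cox, D. R. 1960. Regression analysis when there is prior information about supplementary variables. *JRSS B* **22**(1).

Finch, S. R. 2003. *Mathematical Constants*. Cambridge University Press.

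Gupta, S., Z. C. Lipton, D. Childers. 2021. Estimating treatment effects with observed confounders and mediators. *UAI*. arXiv:2003.11991.

Henckel, L., E. Perković, M. H. Maathuis. 2022. Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *JRSS B* **84**(2).

Kallus, N., X. Mao. 2025. On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. *JRSS B* **87**(2).

Kallus, N., M. Uehara. 2020. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR* **21**.

Kalton, N. J., N. T. Peck. 1979. Twisted sums of sequence spaces and the three space problem. *Transactions of the AMS* **255**.

Kenny, D. A., C. M. Judd. 2014. Power anomalies in testing mediation. *Psychological Science* **25**(2).

Liu, Y., A. W. Levis, S. Yang, L. Han. 2026. Causal effect estimation under uncertain statistical surrogacy. arXiv:2611.26289.

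Prentice, R. L. 1989. Surrogate endpoints in clinical trials. *Statistics in Medicine* **8**(4).

Rotnitzky, A., E. Smucler. 2020. Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *JMLR* **21**.

van der Vaart, A. W. 1998. *Asymptotic Statistics*. Cambridge University Press.

## Appendix

### A. Proofs for Sections 3 and 4

**Proof of Lemma 1.** Let a shortest directed path have ℓ edges. Every valid set meets its ℓ − 1 interior vertices, so the depth is at most ℓ − 1. For 0 < j < ℓ, take the vertices at directed distance j from W that lie on a directed path to Y. Distance increases by at most one along an edge, so these disjoint sets are all valid.

A shortest directed path has no chords, so its interior vertices are unshielded noncolliders in every equivalent graph. Its first edge points out of W in each such graph, which forces the whole path to be directed. The shortest length is therefore the same in all of them. □

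The lower bounds use a variant of Le Cam's two-point method.

**Lemma 2.** *Let P^σ be laws in the model, indexed by a uniformly random nonempty vector σ of signs. Suppose that*

$$\mathbb E_\sigma\,\tau(P^\sigma)\le\tau,\qquad \Big|\mathbb E_\sigma\Big[\tau(P^\sigma)\prod_j\sigma_j\Big]\Big|\ge\gamma,\qquad \max_\sigma\mathrm{KL}(P\,\|\,P^\sigma)\le\frac1{2N}.$$

*If P is certified, then τ ≥ γ.*

*Proof.* By Pinsker's inequality, the laws of 2N complete units under P and P^σ are within total variation 1/√2 < 0.8. Certification therefore forces τ(P^σ) > 0 for all σ. Hence γ ≤ E_σ|τ(P^σ)| = E_σ τ(P^σ) ≤ τ. □

**Proof of Theorem 1.** Put ℓ = k + 1, and let W = X₀ → ⋯ → X_ℓ = Y be a shortest directed path. For each j, choose distinct states x_j and x′_j of X_j, with x₀ = x_ℓ = 1. Let d_j = 1_{x_j} − 1_{x′_j} and f_j = 1_{x_j}, so that d_jᵀf_j = 1.

*(i)* Let ε = η/√(8ℓN), which is at most η/2. For 0 ≤ j < ℓ, add σ_j ε f_j(X_j) d_{j+1}(X_{j+1}) to the table of X_{j+1}. This defines a law P^σ on 𝒢.

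Its effect is affine in each σ_j and has constant term τ. In the coefficient of ∏σ_j, the tables off the path sum to one, leaving ε^ℓ ∏d_jᵀf_j = ε^ℓ. Each perturbed row has KL divergence at most its χ² divergence, which is at most 2ε²/(η/2). By the chain rule, KL(P‖P^σ) ≤ 4ℓε²/η ≤ 1/(2N). Lemma 2 gives τ ≥ ε^ℓ, as claimed.

*(ii)* Let K_j be the transition matrix from X_j to X_{j+1}, so that τ = d₀ᵀK₀⋯K_k f_ℓ. Call step j *diffuse* if all entries of K_j are at least η/2, and *sharp* otherwise. Every column has an entry of at least η, because its weighted average is a marginal probability. A sharp step therefore has two entries in one column that differ by at least η/2.

Scan the steps in order, and call a sharp step *free* unless the preceding step is free. For each free step j, choose x_j, x′_j and the indicator f_{j+1} anew, so that |d_jᵀK_j f_{j+1}| ≥ η/2. Since W and Y are binary, a new choice of d₀ or f_ℓ changes only a sign.

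Let ε² = η/(16ℓN), so that ε ≤ 1/2. For each step that is not free, put θ_j = ε if it is diffuse and θ_j = ε² if it is sharp. Each step of the latter kind follows a free step, so ∏θ_j ≥ ε^ℓ. Keep the free steps, and replace the others by the transition matrices

$$K_j^\sigma(x,\cdot)=(1-\theta_j)K_j(x,\cdot)+\frac{\theta_j}{2}\big\{1_{x_{j+1}}+1_{x'_{j+1}}+\sigma_jf_j(x)\,d_{j+1}\big\}.$$

On row vectors that sum to zero, K_j^σ acts as (1−θ_j)K_j + σ_jθ_j f_j d_{j+1}ᵀ/2. The mean effect is therefore τ∏(1−θ_j) ≤ τ.

Up to sign, the coefficient of ∏σ_j is the product of:

- θ_j/2 for each perturbed step;
- d_jᵀK_j f_{j+1} for each free step;
- d_jᵀf_j = 1 for each vertex that touches no free step.

This factorization uses the fact that no two free steps are adjacent. The coefficient thus has magnitude at least (ηε/2)^ℓ.

A perturbed sharp row has KL divergence at most −log(1−ε²) ≤ 2ε². A diffuse row has χ² divergence at most 2ε²/(η/4). Hence KL(P‖P^σ) ≤ 8ℓε²/η = 1/(2N), and Lemma 2 gives τ ≥ (ηε/2)^ℓ.

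*(iii)* Return to the original d_j and f_j. Write each table as the uniform table plus a deviation, and expand the effect into multilinear terms indexed by sets of vertices. If fewer than ℓ tables deviate, every directed path from W to Y enters a vertex that ignores its parents, and the effect is zero. Every term therefore involves at least ℓ deviations. Consequently, where all deviations are at most 2θ ≤ 1, the effect is Lipschitz in the tables with constant O(θ^{ℓ−1}).

Take θ = τ^{1/ℓ}. Let P have deviations θf_j(X_j)d_{j+1}(X_{j+1}) on the path and none elsewhere. Its effect is θ^ℓ = τ. By the Lipschitz bound, there is a constant b > 0 such that all laws with tables within bθ of those of P have positive effect.

Estimate the table of Y from the observational sample and the others from the experiment. Hoeffding's inequality, applied conditionally on the row counts, and a union bound give a confidence box with coverage 0.95 under every law. Reject if every law in the box has positive effect. This test has level at most 0.05.

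Under P, all parent configurations have probability bounded below. So for large N, with probability at least 0.9, the box contains P and has diameter O(N^{−1/2}). The test then rejects once N ≥ Cθ^{−2}. □

### B. Proofs for Section 5

Write D_j = h_{j+1} − h_j and φ_j = r_jD_j. By the Markov property, both are martingale differences along the chain, and r_j = E[r_i | C_j] for i ≤ j.

**Proof of Proposition 1.** *(i)* The effect is multilinear in the transition matrices. Row c of the matrix from C_j to C_{j+1} carries the weight

$$P(c\mid W=1)-P(c\mid W=0)=2P(c)\,r_j(c)$$

and acts on the function μ + h_{j+1}/2. By the delta method, estimating this matrix contributes the average of φ_j over the units used, up to o_p(N^{−1/2}). The φ_j are uncorrelated, which gives the pooled variance.

Now let C be a union whose first set is C_s and whose last is C_t. Then C is screening, E[T | C] = r_s and E[U | C] = h_t. The case k = 1 gives

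$$\hat\tau(C)-\tau=\hat{\mathbb E}_E[T(h_t-h_0)]+\hat{\mathbb E}_O[r_s(U-h_t)]+o_p(N^{-1/2}).\tag{1}$$

In the signed sum, the experimental terms telescope to φ₀ and the observational terms to φ₁ + ⋯ + φ_k.

*(ii)* By (1) and orthogonality,

$$V(\hat\tau(C))=\frac1n\sum_{j<t}\mathbb E[D_j^2]+\frac1m\sum_{j\ge t}\mathbb E[r_s^2D_j^2].$$

Each expectation in the first sum is at least v_j, because |r_j| ≤ 1. So is each in the second, because r_s and D_j are independent given C_j and E[r_s² | C_j] ≥ r_j². Now use 1/n ≥ 1/m.

*(iii)* Multiply the transition probabilities at step j by 1 + θφ_j. For small |θ| this is a smooth family of chains, with score Σφ_j and Fisher information v per complete unit. The derivative of the effect at zero is

$$\sum_j\mathbb E[TU\varphi_j]=\sum_j\mathbb E[r_j^2h_{j+1}D_j]=v.$$

By the convolution theorem (van der Vaart 1998, Theorem 8.8), a regular estimator has limiting variance at least the squared derivative divided by the information. Here that is v²/((n+m)v). □

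**Proof of Theorem 2.** Write r = r₁ and h = h₁, so that τ = E[rh]. Since |U| ≥ ν and |r| ≤ 1,

$$v_0=\mathbb E[h^2]-\tau^2,\qquad v_1=\mathbb E[r^2(U^2-h^2)]\ge\nu^2\mathbb E[r^2]-\mathbb E[h^2].$$

For κ ≥ 2, the inequality of arithmetic and geometric means gives

$$v_0+\frac{v_1}{\kappa}+\tau^2\ \ge\ \mathbb E\Big[\frac{\kappa-1}{\kappa}h^2+\frac{\nu^2}{\kappa}r^2\Big]\ \ge\ c(\kappa)\,\nu\tau .$$

The left side is nonincreasing in κ, so the bound at κ = 2 also holds for κ < 2. Both inequalities follow, since nV = v₀ + v₁/κ and v is the case κ = 1.

For equality, let g = 1 if κ ≤ 2 and g = (κ−1)^{−1/2} otherwise, and suppose τ ≤ g. Let C = T with probability τ/g, and C = 0 otherwise. Draw U = ±1 with conditional mean gC. Then r = C and h = gC, so

$$v_0+\frac{v_1}{\kappa}=\frac{\tau}{g}\Big(g^2+\frac{1-g^2}{\kappa}\Big)-\tau^2=c(\kappa)\,\tau-\tau^2.\qquad\square$$

### C. Proofs for Section 6

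**Proof of Proposition 2.** Let H_j = E[h_j²], so that H₀ = τ² and H_{k+1} = σ². The hypothesis gives v_j = E[r_j²](H_{j+1} − H_j). Since τ = E[r_jh_j], the Cauchy–Schwarz inequality gives

$$v_j\ge\tau^2(H_{j+1}/H_j-1).$$

The k + 1 ratios have product σ²/τ², so the inequality of means proves the bound. In a binary symmetric chain with link correlation θ, we have σ = 1, τ = θ^{k+1} and v_j = τ²(θ^{−2} − 1), which gives equality. □

Let F(x) = x log|x|, with F(0) = 0. The remaining lower bounds exploit the approximate linearity of F, a property used in a different setting by Kalton and Peck (1979). Substituting |x| = e^u in |u| ≤ λ cosh u gives

$$|F(x)|\le\frac\lambda2(1+x^2).\tag{2}$$

**Proof of Theorem 3.** *(i)* Put t² = v + τ² and e_j = E[r_j²h_{j+1}²]. Then v_j = e_j − E[r_j²h_j²]. The subtracted term equals τ² for j = 0, and is at most e_{j−1} for j ≥ 1 by Jensen's inequality. By induction, every e_j is at most t². With A = r₁ and B = h₂, we obtain

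$$\mathbb E[AB]=\tau,\qquad \mathbb E[h_1^2]\le t^2,\qquad \mathbb E[A^2B^2]\le t^2,\qquad \nu^2\,\mathbb E[r_2^2]\le t^2.\tag{3}$$

Fix ε ∈ (0,1). We may assume t ≤ τΛ², since otherwise the claim holds for small τ. The interval I = [log(t/ε), log ε] then has length

$$w=\log(\varepsilon^2/t)\ge(1-o(1))\Lambda .$$

Let Π be the nearest-point projection onto I. For nonzero a and b, define

$$\alpha(a)=\log\varepsilon-\Pi(\log|a|),\qquad \beta(b)=\Pi\big(\log(t/|b|)\big)-\log(t/\varepsilon),$$

and put α(0) = β(0) = 0. Both functions lie between 0 and log⁺(ε/|·|). Hence |aα(a)| and |bβ(b)| are at most ε/e. Because Π is 1-Lipschitz,

$$|w-\alpha(a)-\beta(b)|\le\big|\log(|ab|/t)\big|\qquad(ab\ne0).$$

Multiply by |AB|, take expectations, and use E[B | C₁] = h₁ and E[A | C₂] = r₂. This gives

$$\tau w\le t\,\mathbb E|F(AB/t)|+\big|\mathbb E[A\alpha(A)h_1]\big|+\big|\mathbb E[B\beta(B)r_2]\big| .$$

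By (2) and (3), the right side is at most t{λ + ε/e + ε/(eν)}. Letting τ → 0 and then ε → 0 yields t ≥ (1 − o(1))τΛ/λ. Since v = t² − τ², part (i) follows.

*(ii)* Let u* maximize u/cosh u. Put L = ⌊Λ/(2u*)⌋ and δ = L^{−1/2}. For s > 1, define

$$q=\frac{1-2\delta}{L+1+Ls},\qquad a_i=s^{-i},\qquad b_i=s^{i-L}\quad(0\le i\le L).$$

Choose s so that qs^{−L} = τ. The left side is continuous and decreasing in s, and for fixed s its logarithm is −L log s + O(log L). A solution therefore exists for small τ, and it tends to e^{2u*}.

Give (A,B) the following law, with each mass split equally between the listed point and its negative.

| Point | Mass |
|---|---|
| (a_i, b_i), 0 ≤ i ≤ L | q |
| (a_i, −b_{i−1}), 1 ≤ i ≤ L | sq |
| (1, 0) | δ |
| (0, 1) | δ |

The masses sum to one. Given (A,B), draw independent signs T and U with means A and B. Both signs are fair, and T, A, B, U is a Markov chain. Take S₁ = A and S₂ = B, so that r₁ = A and h₂ = B. Every state has probability at least min(q/2, δ), which is of order 1/Λ.

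Since qb_i = sqb_{i−1}, we have h₁ = E[B | A] = 0 unless |A| = 1. That event has probability q + δ, and on it h₁ = Aτ/(q+δ). Similarly, qa_i = sqa_{i+1} shows that r₂ = 0 unless |B| = 1, in which case r₂ = Bτ/(q+δ). Hence the effect is E[Ah₁] = τ, and

$$\mathbb E[h_1^2]=\mathbb E[r_2^2]=\frac{\tau^2}{q+\delta}\le\tau^2\sqrt L .\tag{4}$$

These two moments bound v₀ and v₂. For the middle step,

$$v_1\le\mathbb E[A^2B^2]=\frac{\tau^2(L+1+L/s)}{q}\sim\tau^2L^2\,\frac{(1+s)^2}{s}\sim\tau^2\Lambda^2\Big(\frac{\cosh u^*}{u^*}\Big)^2.\tag{5}$$

This proves (ii). The final assertion follows from parts (i) and (iii) of Proposition 1, since the pooled estimator is a smooth function of cell frequencies and hence regular. □

**Lemma 3.** *Every random variable X with finite variance satisfies*

$$|\mathbb E F(X)-F(\mathbb EX)|\le\sqrt{2\operatorname{Var}X}.$$

*Proof.* The claim is trivial for constant X. Both sides scale linearly under X ↦ cX with c > 0, so assume Var X = 1 and write a = EX. Recall that λ < 2/3.

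If |a| ≤ 1, then (2) bounds the left side by (2 + a²)/3 + 1/e < √2.

If |a| > 1, the left side equals |a E g(X/a)|, where g(z) = F(z) − z + 1. For z ≥ 0 we have 0 ≤ g(z) ≤ (z−1)². For z < 0, inequality (2) gives

$$|g(z)|\le\frac{1+z^2}{3}+1-z\le\frac43(z-1)^2 .$$

The left side is therefore at most 4/(3|a|) < √2. □

**Proof of Theorem 4.** *Lower bound.* Condition on C_j and apply Lemma 3 to h_{j+1}:

$$\big|\mathbb E[T\{F(h_{j+1})-F(h_j)\}]\big|\le\mathbb E\Big[|r_j|\sqrt{2\operatorname{Var}(h_{j+1}\mid C_j)}\Big]\le\sqrt{2v_j}.$$

Summed over j, the expectations on the left telescope to E[TF(U)] − τ log τ. Since U takes two values, F(U) is an affine function of U, with slope

$$\mu\log(2\mu)+(1-\mu)\log(2-2\mu)\ge0 .$$

Thus E[TF(U)] ≥ 0, and

$$\tau\Lambda\le\sum_{j=0}^k\sqrt{2v_j}\le\sqrt{2(k+1)v}.$$

*Upper bound.* Let p = ⌊k/2⌋ and ρ = τ^{1/p}. Join p ladders from Theorem 3(ii), each with effect ρ, by using the output sign of one as the input sign of the next. Record only A₁, B₁, …, A_p, B_p. These form a chain with effect τ. In ladder i, the conditional means of T are those of a single ladder multiplied by ρ^{i−1}, and those of U are multiplied by ρ^{p−i}.

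By (5), each of the p steps from A_i to B_i contributes at most (1 + o(1))τ²(Λ/p)²/λ². By (4), the first and last steps contribute O(τ²√Λ).

For a step from B_i to A_{i+1}, use v_j ≤ E[r_j²h_{j+1}²]. Here h_{j+1}² depends only on |A_{i+1}|. By symmetry, |A_{i+1}| is independent of that ladder's input sign, and hence of B_i. The expectation therefore factorizes, and (4) bounds it by ρ^{2(p−2)}·O(ρ⁴Λ) = O(τ²Λ).

Adding the contributions gives v ≤ (1 + o(1))τ²Λ²/(λ²p). If k is odd, append a copy of B_p. The extra step has D_j = 0 and contributes nothing. □
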